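# FALSE DISCOVERY RATE CONTROL FOR ARBITRARY CHANGE-POINT DETECTORS VIA A MASKING AND AUDITING ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract:* A step function with $J$ change points is observed at $n$ positions in i.i.d. noise. An estimated change point counts as correct if a true one lies within a fixed distance of it. We turn any list of detectors into one procedure whose false discovery rate is at most $q$ for every sample size, signal, and noise distribution. We then give conditions under which this guarantee is asymptotically free. If some detector on the list keeps its false discovery proportion below a level $q'<q$ with probability tending to one, the procedure finds on average at least as many change points as that detector, up to $o(J)$. The detector can be any algorithm, including a Bayes rule for an arbitrary prior, and the spacings are unrestricted. We require a bounded signal with $J=o(n)$, a continuous positive noise density whose characteristic function is nonzero on a dense set, and jump sizes that accumulate at no single value (for normal noise, not at zero). For a list of polynomial length, $J\gg\log^3n$ suffices if the noise is normal or has a known regular density, and $J\gg\sqrt n\log n$ suffices otherwise. The construction shows what is attainable; it is not computationally practical.

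*Key words and phrases:* Bayes oracle, change-point detection, deconvolution, distribution-free inference, false discovery rate, screening and ranking algorithm.

## 1. Introduction

A long sequence, such as a profile of DNA copy numbers, can contain many changes that are too weak to be located with certainty. The analyst must then accept some errors, and would like to control their proportion while finding as many changes as possible. We study this problem in the model

$$Y_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i\overset{i.i.d.}{\sim}F,\qquad i=1,\ldots,n,\tag{1.1}$$

where $\boldsymbol\theta\in\mathbb R^n$ and $F$ are unknown. The change points $\tau_1<\cdots<\tau_J$ are the positions $\tau$ with $\theta_\tau\ne\theta_{\tau+1}$.

Hao, Niu, and Zhang (2013) defined a false discovery rate (FDR) for this setting, in which an estimate is false unless a change point lies within a tolerance $h$ of it. They proposed to control it by applying the procedure of Benjamini and Hochberg (1995) to the local maxima found by the Screening and Ranking algorithm (SaRa) of Niu and Zhang (2012). Their formulation ties the bandwidth of the detector to the tolerance. In their simulation, a bandwidth of three times the tolerance was the most powerful choice for weak signals, but it exceeded the target FDR.

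This points to a general question. Good detectors use data far outside the tolerance window, and often use prior information as well. Examples are circular binary segmentation (Olshen et al. (2004)) and hidden Markov methods (Wang et al. (2007)). Such a detector can be accurate for the signal at hand and badly wrong for another. How much of its power must be given up to obtain an FDR guarantee for all $\boldsymbol\theta$ and $F$?

Existing results do not answer this question. Li, Munk, and Sieling (2016), Cheng, He, and Schwartzman (2020), and Chen et al. (2023) control versions of the FDR under normality or asymptotically. Davis and Walther (2026), building on Nguyen and Fithian (2025), obtain distribution-free control in finite samples for a system of intervals, with the optimal detection constant in certain normal regimes. The closest work is that of Wei et al. (2026). They obtain distribution-free control for an arbitrary detector by running it on half of the data and testing its intervals on the other half. The power theorems of these two papers concern signals strong enough for the power to tend to one.

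With a fixed tolerance and bounded jumps, each window contains only a bounded amount of evidence, and the best possible power is typically less than one. Optimality results for bounded evidence exist in multiple testing, such as that of Sun and Cai (2009) for hidden Markov models, but there the error guarantee depends on the model.

We show that, under the conditions of Section 3, no power need be given up asymptotically. First, we construct a masking and auditing algorithm that takes any list of detectors and controls the FDR for all $n$, $\boldsymbol\theta$, and $F$ (Theorem 1). Second, we prove that it matches, up to $o(J)$ true positives, every detector on the list whose false discovery proportion stays below some $q'<q$ with probability tending to one (Theorem 2). The conditions ask for a bounded, sparse signal with sufficiently many changes, a regularity property of the noise, and jump sizes that do not accumulate. They place no locality or stability requirement on the detectors, and no stationarity or spacing requirement on the signal.

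The method replaces a few blocks of data by imitations, so few that no detector can notice. The withheld blocks then give an independent check of the detector's decisions. Several ingredients come from elsewhere:

- Hiding learned imitations among real observations is the shuffling method for sample amplification of Axelrod et al. (2024).
- Restoring withheld observations one at a time is the progressive validation of Blum, Kalai, and Langford (1999).
- Grouping observations by context and deconvolving within groups comes from universal denoising (Weissman et al. (2005)). Gemelos, Sigurjónsson, and Weissman (2006) treat an unknown channel by taking the worst compatible one.
- Bounding a semicontinuous functional over a confidence set follows Donoho (1988).

Section 2 presents the algorithm and its FDR guarantee, and Section 3 studies its power. Section 4 lists what remains open. The Appendix contains the proofs.

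## 2. False Discovery Rate for Arbitrary Detectors

### 2.1. The multiple testing problem

Fix an integer $h\ge1$ and a level $q\in(0,1)$. For $h\le j\le n-h$, let $W_j=\{j-h+1,\ldots,j+h\}$. The following is the criterion of Hao, Niu, and Zhang (2013), expressed through these windows.

**Definition 1.** A *report* is a set $\mathcal R\subset\{h,\ldots,n-h\}$ whose windows are disjoint. A point $j\in\mathcal R$ is a *false positive* if $\boldsymbol\theta$ is constant on $W_j$, and a *true positive* otherwise. Their numbers are $V(\mathcal R)$ and $T(\mathcal R)$. The false discovery proportion is $\mathrm{FDP}=V(\mathcal R)/\max(|\mathcal R|,1)$, and $\mathrm{FDR}=\mathrm E(\mathrm{FDP})$.

Since the windows are disjoint, $T\le J$. A *detector* is any Borel map from $\mathbb R^n$ to reports. It may use an independent random seed, which is drawn once and then held fixed.

The SaRa is based on

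$$D_h(j)=\frac1h\sum_{i=1}^h(Y_{j+i}-Y_{j+1-i}).$$

Its FDR version retains each $j$ that maximizes $|D_h|$ over $(j-2h,j+2h)$. The two-sided P-value $p(j)$ is replaced by $F_0(p(j))$, where $F_0$ is the distribution of the P-value at such a maximizer in pure noise. The Benjamini–Hochberg procedure is then applied. Theorem 1 of Hao, Niu, and Zhang (2013) asserts that this controls the FDR. However, neighboring changes affect which positions are retained, and the assertion does not hold in full generality.

**Proposition 1.** *Let $F=\mathcal N(0,1)$ be known and let $h=2$. For every $C$, there exist $n$, a level $q$, and a signal with change points $2h$ apart, for which this procedure has $\mathrm{FDR}>Cq$.*

The example uses a small $q$ and very unequal jumps. It shows that calibration under pure noise is not enough, even for a simple detector.

### 2.2. The masking step

The input is a list of $\ell$ detectors and, optionally, a working density for the noise. A *candidate* $a$ consists of

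- a detector $A$ from the list;
- one of the imputers in Step 2;
- integers $\rho,w,K,M\in[1,n]$, $m\in[2h,n/3]$, and $o\in[0,m-1]$.

We cap $A$ by replacing any report of more than $\rho$ points with the empty report. Each candidate produces a report $\mathcal R_a$ as follows.

*Step 1: shuffle.* The *cells* are the blocks $\{o+(i-1)m+1,\ldots,o+im\}$, $i\ge1$, contained in $\{1,\ldots,n\}$. Let $N$ be their number, and write $Y_c$ and $\theta_c$ for restrictions to a cell $c$. Put the cells in uniformly random order, and cut this list into two *halves* of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Cut each half into $w$ consecutive *folds* whose sizes differ by at most one. Let $S(c)$ be the set of cells preceding $c$ in its fold. If $c$ is in half $p$, then $|S(c)|\le N_p/w$.

*Step 2: imitate.* At the positions of each half, draw conditionally independent values $Z_i$ using only the observations in the other half. Let $O$ denote the set of positions in that other half.

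The *uniform imputer* draws $Z_i$ uniformly from $[0,1]$. A *fitted imputer* is specified by an integer $B_0\in[1,n]$ and a density $f_0$. This density is either the working density or the $\mathcal N(0,\sigma_0^2)$ density for some $\sigma_0\in\{1/n,2/n,\ldots,n\}$. With $\psi_0(x)=\int\tanh(x+y)f_0(y)\,dy$, let $\hat u$ minimize

$$\sum_{i\in O}\{\tanh Y_i-\psi_0(u_i)\}^2+25\,k(u)\log n\tag{2.1}$$

over $u\in(n^{-1}\mathbb Z\cap[-B_0,B_0])^n$, where $k(u)$ is the number of constant pieces of $u$. Draw $Z_i$ from $f_0(\cdot-\hat u_i)$.

*Step 3: probe.* Let $Y^S$ be the data with $Z$ substituted on the cells in $S$. For $y\in\mathbb R^m$, run the capped detector on $Y^{S(c)}$ with the entries of cell $c$ set to $y$. Let $A_c(y)$ be the set of reported points whose windows lie in $c$. We identify each cell with $\{1,\ldots,m\}$ when convenient.

Divide the box $[-K,K)^m$ into cubes of side $1/M$. For each cell $c$ and cube $b$, draw an independent uniform point $U_{c,b}\in b$, called a *probe*. Define

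$$d_c(y)=A_c(U_{c,b})\ \text{ for }y\in b,\qquad d_c(y)=\emptyset\ \text{ outside the box},\qquad \mathcal R_a=\bigcup_c d_c(Y_c).$$

We call the map $d_c$ the *type* of $c$. It is a decision rule for the cell that is constructed without looking at $Y_c$. The possible types form a finite set $\mathcal D$ that depends only on $h,m,K,M$. Let $n_d$ be the number of cells of type $d$, and write $\emptyset$ also for the type that never reports.

### 2.3. The auditing step

Let $\mathcal A$ be the set of candidates, so that $|\mathcal A|\le\ell n^{10}$. For a given candidate, put

$$\Lambda=\log\big(6n^4|\mathcal D||\mathcal A|/q\big).$$

Fix enumerations $t_1,t_2,\ldots$ of $\mathbb Q$ and $\mathbf t_1,\mathbf t_2,\ldots$ of $\mathbb Q^m$. For odd $s<n$, define the residuals

$$e_{i,s}=Y_i-\operatorname{median}(Y_{i+1},\ldots,Y_{i+s}).$$

Let $\mathcal C_a$ be the set of all pairs $(\boldsymbol\theta',F')$ such that, for all odd $s<n$, all $r\le n$, and all $d\in\mathcal D$,

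$$\Big|\sum_{i=1}^{n-s}\big[1\{e_{i,s}\le t_r\}-\mathbf P_{\boldsymbol\theta',F'}(e_{i,s}\le t_r)\big]\Big|\le\sqrt{sn\Lambda},\tag{2.2}$$

$$\Big|\sum_{c:\,d_c=d}\big[1\{Y_c\le\mathbf t_r\}-\mathbf P_{\boldsymbol\theta',F'}(Y_c\le\mathbf t_r)\big]\Big|\le\sqrt{wn_d\Lambda}.\tag{2.3}$$

Vector inequalities are coordinatewise. For $x\in\mathbb R^m$ and a vector $\varepsilon'$ with i.i.d. $F'$ entries, let

$$v(d,x,F')=\mathrm E\,\#\{j\in d(x+\varepsilon'):x\text{ is constant on }W_j\}.$$

Our bound on the number of false positives is

$$\bar V_a=\sup_{(\boldsymbol\theta',F')\in\mathcal C_a}\sum_c v(d_c,\theta'_c,F')+m\sum_{d\ne\emptyset}\sqrt{wn_d\Lambda},$$

with $\bar V_a=\infty$ if $\mathcal C_a$ is empty. It is measurable because it depends only on the types and on finitely many counts.

A candidate *passes* if $\bar V_a\le q(1-1/n)|\mathcal R_a|$. The output $\hat{\mathcal R}$ is the report of a passing candidate that maximizes $|\mathcal R_a|-\bar V_a$. It is empty if none passes. All ties are broken by a fixed rule.

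**Theorem 1.** *For every $n$, every list of detectors, every $\boldsymbol\theta\in\mathbb R^n$, and every distribution $F$ in* (1.1), *the report $\hat{\mathcal R}$ satisfies*

$$\mathrm{FDR}\le q\qquad\text{and}\qquad\mathbf P(\mathrm{FDP}>q)\le q/n.$$

This holds even when the detectors and the working density are entirely wrong.

## 3. Optimality of the Masking and Auditing Algorithm

### 3.1. Comparison with an arbitrary detector

Let $n\to\infty$ with $h$, $q$, and $F$ fixed. The signal and the list may depend on $n$. Put $\lambda=\log(n\ell)$, and let $\beta_i=\theta_{\tau_i+1}-\theta_{\tau_i}$ be the $i$th jump. We call a density $f$ *regular* if, for each $b>0$, there is a constant $C_b$ such that

$$\int\frac{f(y-x)^2}{f(y)}\,dy-1\le C_bx^2\qquad\text{for }|x|\le b.$$

We use the following conditions.

(C1) $\max_i|\theta_i|\le B$ for a constant $B$, and $J=o(n)$.

(C2) $F$ has a continuous, strictly positive density $f$, and its characteristic function is nonzero on a dense set.

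(C3) For $x=0$ if $F$ is normal, and for every $x\in\mathbb R$ otherwise,

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac1J\#\{i:|\beta_i-x|<\eta\}=0.$$

(C4) At least one of the following holds:

- (a) $J/(\lambda\sqrt n)\to\infty$;
- (b) $J/(\lambda^2\log n)\to\infty$, and either $F=\mathcal N(0,\sigma^2)$, or $f$ is regular and equals the working density.

The normal, logistic, Laplace, and Student $t$ densities, including the Cauchy, are regular and satisfy (C2). For normal noise, (C3) holds whenever the jumps are bounded away from zero. In general, it holds whenever their empirical distribution converges to a continuous law. The algorithm is not told $B$, $J$, $\sigma$, or which case of (C4) applies.

**Theorem 2.** *Assume* (C1)–(C4). *Let $A_n$ be any detector on the $n$th list such that, for some fixed $q'<q$,*

$$\mathbf P\{\mathrm{FDP}(A_n(Y))>q'\}\to0.\tag{3.1}$$

*Then*

$$\mathrm E\,T(\hat{\mathcal R})\ge\mathrm E\,T(A_n(Y))-o(J).$$

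**Remark 1.** Condition (3.1) concerns only the true signal and noise. The detector may fail completely elsewhere, and we need not know which detector satisfies (3.1). Thus $\hat{\mathcal R}$ competes with an oracle that chooses the method and its tuning parameters from the list knowing $\boldsymbol\theta$ and $F$.

**Remark 2.** Exact recovery requires the squared jump times the spacing to be of logarithmic order in the worst case; see Verzelen et al. (2023). Theorem 2 has no such condition. It preserves whatever fraction of the change points the detector can find.

### 3.2. Bayes rules and the SaRa

The first consequence concerns an oracle that knows the distribution of the signal. We set $T/J=0$ when $J=0$.

**Corollary 1.** *Let $F$ satisfy* (C2) *and have a regular density $f$. Let $\Theta_n\subset\mathbb R^n$ be such that every sequence $\boldsymbol\theta\in\Theta_n$ satisfies* (C1), (C3), *and $J/\log^3n\to\infty$. Let $\pi_n$ be any priors with $\pi_n(\Theta_n)\to1$. Suppose that detectors $A_n$, which may depend on $\pi_n$ and $f$, satisfy* (3.1) *under the joint law of $(\boldsymbol\theta,Y)$, for some $q'<q$. Then there is a procedure with $\mathrm{FDR}\le q$ for every signal and every noise distribution such that, under the joint law,*

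$$\mathrm E\{T(\hat{\mathcal R})/J\}\ge\mathrm E\{T(A_n(Y))/J\}-o(1).$$

The priors need not be Markov, stationary, or mixing. Within this class, error control under one Bayesian model can be upgraded to distribution-free control at any larger level, with no asymptotic loss of power.

The second consequence separates the bandwidth of the SaRa from the tolerance. For a bandwidth $H$, let the SaRa report $j$ when $|D_H(j)|$ exceeds a threshold and also exceeds $|D_H(j')|$ for all $0<|j'-j|<2H$. Take the list of these detectors with $h\le H\le n/2$ and thresholds in $\{1/n,2/n,\ldots,n\}$. Let $L$ be the length of the shortest constant piece of $\boldsymbol\theta$.

**Corollary 2.** *Suppose that $F=\mathcal N(0,\sigma^2)$, the signal is uniformly bounded, all $|\beta_i|\ge\delta\sigma$ for a fixed $\delta>0$, $L/\log n\to\infty$, and $J/\log^3n\to\infty$. If*

$$\zeta:=2\sum_{t\ge h}e^{-t\delta^2/12}<q,$$

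*then the algorithm with this list satisfies $\liminf_n\mathrm E\,T(\hat{\mathcal R})/J\ge1-\zeta$.*

Here the tolerance does not grow with $n$. Thus the bounded localization error of Hao, Niu, and Zhang (2013) and distribution-free FDR control are attained by a single procedure.

### 3.3. Limits of the comparison

Some conditions are needed, even for the detector that simply reports the true change points.

**Proposition 2.** *Let $q<1/5$. In each of the following cases, no procedure with $\mathrm{FDR}\le q$ for all $\boldsymbol\theta$ and $F$ can have $\mathrm E\,T/J\to1$.*

(i) *$F=\mathcal N(0,1)$, and there is a single jump, of size one, at $\lfloor n/2\rfloor$.*

(ii) *$h=1$, $F=\frac12\mathcal N(0,1)+\frac12\mathcal N(1,1)$, and the signal alternates between $0$ and $1$, with $L\ge2$ and $J\to\infty$.*

Hence the growth condition on $J$ cannot simply be removed. For general noise, it is also not enough to impose (C3) at zero.

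## 4. Discussion

Under (C1)–(C4), a detector can be chosen for its power alone, and its error guarantee supplied afterward at no asymptotic cost. A single window gives little evidence about one estimate. Many windows together give enough evidence to bound the proportion of false estimates sharply.

The result has clear limits. The algorithm makes a very large number of calls to the detectors and maximizes over all noise distributions, and we give no rate for the $o(J)$ term. We do not know whether the growth rates in (C4) are sharp. Unbounded signals, dependent noise, the case $J\asymp n$, and the boundary case $q'=q$ are not covered by Theorem 2. For applications, the main open problem is to find an efficient audit with the same guarantees.

## Appendix. Proofs

We write $C$ for constants that do not depend on $n$. The symbol $o_1(J)$ denotes a random variable whose expected absolute value is $o(J)$.

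**Proof of Theorem 1.** We use the Hoeffding–Azuma inequality in the following form. Suppose a martingale has at most $k$ predictably selected increments, each with conditional range of length at most one. Then its final absolute value exceeds $\sqrt{k\Lambda/2}$ with probability at most $2e^{-\Lambda}$.

Fix a candidate. In (2.2), evaluated at the true pair, the terms within a residue class modulo $s+1$ are independent. Apply the inequality to each class. By the Cauchy–Schwarz inequality, the resulting bounds add up to at most $\sqrt{(s+1)n\Lambda/2}\le\sqrt{sn\Lambda}$. This uses at most $n^3$ applications in all.

Next, fix a fold $c_1,c_2,\ldots$. Let $\mathcal H_t$ be generated by all the auxiliary randomness and by the observations outside $c_1,\ldots,c_t$. These $\sigma$-fields increase as $t$ decreases. The imitations on this fold use only observations from the other half. Therefore $d_{c_t}$ is $\mathcal H_t$-measurable. Given $\mathcal H_t$, the vector $Y_{c_t}$ is $\theta_{c_t}$ plus i.i.d. $F$ noise, and it is $\mathcal H_{t-1}$-measurable.

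Read the fold backward, and apply the inequality to its first $k$ cells of type $d$. Do this for every fold, every $d$, and every $k$ up to the size of the fold. Use as summands each of the $n$ centered indicators in (2.3), and also $\{V(d(Y_c))-v(d,\theta_c,F)\}/m$. This uses at most $2n^2|\mathcal D|$ applications. Summing over the $2w$ folds by the Cauchy–Schwarz inequality gives (2.3) for the true pair, together with

$$\Big|V(\mathcal R_a)-\sum_cv(d_c,\theta_c,F)\Big|\le m\sum_{d\ne\emptyset}\sqrt{wn_d\Lambda}.\tag{A.1}$$

The failure probability for this candidate is at most $6n^3|\mathcal D|e^{-\Lambda}=q/(n|\mathcal A|)$.

Thus there is an event $\Omega$, of probability at least $1-q/n$, on which $(\boldsymbol\theta,F)\in\mathcal C_a$ and (A.1) hold for all $a$. On $\Omega$ we have $V(\mathcal R_a)\le\bar V_a$ for all $a$, so $\mathrm{FDP}(\hat{\mathcal R})\le q(1-1/n)$. Both claims follow. $\square$

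Theorem 2 rests on four lemmas, in which (C1)–(C4) are assumed. Let $P_c$ be the law of $Y_c$, and let $Q_c$ be the law from which its imitation is drawn. Put

$$\chi_c^2=\int(dQ_c/dP_c)^2\,dP_c-1.$$

**Lemma A.1.** *Fix $m$, and let the offset $o$ be arbitrary. The uniform imputer has $\sum_c\chi_c^2=O(n)$. Under* (C4)(b), *some fitted imputer has $\sum_c\chi_c^2=O_P(J\log n)$.*

*Proof.* The first claim holds because $f$ is bounded below on $[-B,B+1]$.

For the second, take $B_0=\lceil B\rceil$. Take $f_0=f$ or, in the normal case, choose $\sigma_0$ within $1/n$ of $\sigma$. Regularity, or a direct normal calculation, gives

$$\int\frac{f_0(y-x)^2}{f(y)}\,dy-1\le C(x^2+n^{-1}),\qquad|x|\le2B_0.\tag{A.2}$$

Let $\psi(x)=\mathrm E\tanh(x+\varepsilon_1)$. Its derivative is at most one and is bounded away from zero on $[-B_0,B_0]$. By (A.2) at $x=0$, $\sup|\psi_0-\psi|\le\int|f_0-f|\le Cn^{-1/2}$.

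Condition on $O$. For $i\in O$, put $\xi_i=\tanh Y_i-\psi(\theta_i)$ and $\Delta_i(u)=\psi_0(u_i)-\psi(\theta_i)$. The criterion (2.1) equals

$$\|\xi\|^2-2\langle\xi,\Delta(u)\rangle+\|\Delta(u)\|^2+25k(u)\log n.$$

Since $\mathrm Ee^{t\xi_i}\le e^{t^2/2}$, exponential Markov bounds give

$$\mathbf P\big\{2\langle\xi,\Delta(u)\rangle>\tfrac12\|\Delta(u)\|^2+24k(u)\log n\big\}\le n^{-6k(u)}.$$

There are at most $n^{5k}$ vectors $u$ with $k$ pieces. Hence, with probability tending to one, the criterion is at least $\|\xi\|^2+\frac12\|\Delta(u)\|^2+k(u)\log n$ for every $u$.

The vector obtained by rounding $\boldsymbol\theta$ to the grid has at most $J+1$ pieces and has $\|\Delta\|^2=O(1)$. Its criterion is therefore $\|\xi\|^2+O_P(J\log n)$. Comparing it with $\hat u$, and using the properties of $\psi$, we get

$$k(\hat u)=O_P(J),\qquad\sum_{i\in O}(\hat u_i-\theta_i)^2=O_P(J\log n).$$

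Hoeffding's (1963) inequality also holds for sampling without replacement. By a union bound, with probability tending to one, every interval $I$ satisfies $|I\cap O|\ge|I|/4-C\log n$. Apply this to the $O_P(J)$ constant pieces of the bounded vector $\hat u-\boldsymbol\theta$. It follows that $\sum_{i=1}^n(\hat u_i-\theta_i)^2=O_P(J\log n)$.

Finally, $1+\chi_c^2$ is a product of $m$ bounded factors. By (A.2), $\chi_c^2\le C\sum_{i\in c}\{(\hat u_i-\theta_i)^2+n^{-1}\}$. Sum over the cells of each half. $\square$

By (C4) and Lemma A.1, for fixed $m$ we can choose the imputer and $w$ so that

$$w\to\infty,\qquad w\lambda=o(J),\qquad w^{-2}\sum_c\chi_c^2\overset{P}{\to}0.\tag{A.3}$$

In case (a), take $\sqrt n\ll w\ll J/\lambda$. In case (b), take $\sqrt{J\log n}\ll w\ll J/\lambda$.

For $1\le i\le N$, let $S_i=S(c)$, where $c$ is the $i$th cell of the shuffled list. Let $\Pi$ record the two halves as unordered sets.

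**Lemma A.2.** *Under* (A.3), *the total variation distance between the laws of $(\Pi,Y^{S_i})$ and $(\Pi,Y)$ tends to zero, uniformly in $i$.*

*Proof.* Suppose that index $i$ is in half $p$. Condition on $\Pi$ and on the observations outside that half. Then the $Q_c$ in that half are fixed, and $S_i$ is a uniform subset of it of a fixed size $t\le N_p/w$. The likelihood ratio of $Y^{S_i}$ with respect to $Y$ is $\mathrm E_S\prod_{c\in S}(dQ_c/dP_c)$, where $S$ is distributed as $S_i$. If $S'$ is an independent copy of $S$, the second moment of this ratio is

$$\mathrm E\prod_{c\in S\cap S'}(1+\chi_c^2)=\sum_I\mathbf P(I\subset S)^2\prod_{c\in I}\chi_c^2\le\exp\Big(w^{-2}\sum_c\chi_c^2\Big).$$

Here $I$ ranges over sets of cells in half $p$, the last sum is over that half, and $\mathbf P(I\subset S)\le w^{-|I|}$. The conditional total variation distance is at most the smaller of one and $\{\exp(w^{-2}\sum_c\chi_c^2)-1\}^{1/2}$. Take expectations and use (A.3). $\square$

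**Lemma A.3.** *Let $A_n$ satisfy* (3.1), *put $\kappa=q'/(1-q')$, and fix $\eta\in(0,1)$. There are candidates $a=a_n$, with $m,K,M$ fixed and $w\Lambda=o(J)$, and random variables $\bar T\in[0,J]$, such that*

$$\mathrm E\bar T\ge\mathrm E\,T(A_n(Y))-o(J),\qquad\mathrm E\sum_{d\ne\emptyset}n_d=O(J),$$

$$T(\mathcal R_a)\ge\bar T-3\eta J-o_1(J),\qquad V(\mathcal R_a)\le(1+\eta)\kappa\bar T+o_1(J).$$

*Proof.* *Choice of the candidate.* Let $A$ be $A_n$ capped at $\rho=\lceil J/(1-q)\rceil$. A report with $\mathrm{FDP}\le q'$ has at most $\rho$ points and satisfies $V\le\kappa T$. Hence

$$\mathrm E\,T(A(Y))=\mathrm E\,T(A_n(Y))-o(J),\qquad\mathrm E\{V(A(Y))-\kappa T(A(Y))\}_+=o(J).\tag{A.4}$$

Take $m\ge4h/\eta$. The windows containing both $\tau$ and $\tau+1$ all lie in one interval of $4h-2$ positions. This interval is cut by a cell boundary for fewer than $4h$ of the $m$ offsets. Averaging over offsets, we find an $o$ such that, for every report, at most $\eta J+O(1)$ true positives have windows that do not lie in a cell. The $O(1)$ term accounts for the ends of the sequence.

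Let $f_c$ be the density of $Y_c$, and let $\bar f_c$ be obtained by averaging $f_c$ over each cube. By (C1) and (C2), we can choose $K$ and then $M$ so that, for all $n$ and $c$,

$$P_c([-K,K)^m)\ge1-\eta,\qquad 1-\eta\le\bar f_c/f_c\le1+\eta\ \text{ on the box}.\tag{A.5}$$

The densities $f_c$ are also uniformly bounded below on the box. Choose the imputer and $w$ as in (A.3). Since $\mathcal D$ is fixed, $\Lambda=O(\lambda)$.

Define

$$\bar T=\frac1N\sum_{i=1}^NT(A(Y^{S_i})),\qquad\tilde V=\frac1N\sum_{i=1}^NV(A(Y^{S_i})).$$

All these counts are at most $\rho=O(J)$. By Lemma A.2 and (A.4),

$$\mathrm E\bar T=\mathrm E\,T(A_n(Y))+o(J),\qquad\tilde V\le\kappa\bar T+o_1(J).\tag{A.6}$$

We compare these averages with the intermediate report $\mathcal R^*=\bigcup_cA_c(Y_c)$, and then compare $\mathcal R^*$ with $\mathcal R_a$. Below, $g$ stands for either $T$ or $V$.

*Reading the folds forward.* Condition on $\Pi$, $Y$, $Z$, and the seed. The cells of a fold in half $p$ are then drawn without replacement from that half.

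Let $c$ be the cell at index $i$. Its contribution $g(A_c(Y_c))$ is the part of $g(A(Y^{S_i}))$ that comes from windows in $c$. Given the earlier cells of the same fold, this contribution has mean $g_i/(N_p-|S_i|)$. Here $g_i$ is the part of $g(A(Y^{S_i}))$ that comes from windows in cells of half $p$ outside $S_i$.

This mean is at most $2\rho/N_p$, so $\mathrm E|\mathcal R^*|=O(J)$. Each contribution lies in $[0,m]$, so its conditional variance is at most $m$ times its conditional mean. The centered contributions form a martingale within each fold. Adding their $L^1$ norms over the $2w$ folds gives $O(\sqrt{wJ})=o(J)$, by the Cauchy–Schwarz inequality. As $|S_i|/N_p\le1/w\to0$, we obtain

$$g(\mathcal R^*)=\sum_{p=1}^2\frac1{N_p}\sum_{i\text{ in half }p}g_i+o_1(J).\tag{A.7}$$

For a fixed input $y\in\mathbb R^n$, let $g^{\rm in}(y)$ be the part of $g(A(y))$ from windows lying in cells. Let $g^{(p)}(y)$ be the part from cells of half $p$. Over the random choice of $\Pi$, the count $g^{(p)}(y)$ has mean $(N_p/N)g^{\rm in}(y)$ and variance at most $m\rho$. Since $Y$ is independent of $\Pi$, Lemma A.2 gives, uniformly in $i$,

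$$g^{(p)}(Y^{S_i})=(N_p/N)\,g^{\rm in}(Y^{S_i})+o_1(J).$$

For $g=V$, we have $g_i\le g^{(p)}(Y^{S_i})$. For $g=T$, the difference $g^{(p)}(Y^{S_i})-g_i$ is at most the number of change points inside the cells of $S_i$, whose mean is at most $J/w$. Substituting in (A.7), and using the choice of $o$, we get

$$V(\mathcal R^*)\le\tilde V+o_1(J),\qquad T(\mathcal R^*)\ge\bar T-\eta J-o_1(J).\tag{A.8}$$

*Reading the folds backward.* Use the filtration from the proof of Theorem 1, but now reveal the probes of each cell together with its observations. The map $A_c$ is known before they are revealed. The conditional means of $g(A_c(Y_c))$ and $g(d_c(Y_c))$ are, respectively,

$$\mu_c^*=\int g(A_c(y))f_c(y)\,dy,\qquad\mu_c=\int_{[-K,K)^m}g(A_c(y))\bar f_c(y)\,dy.$$

By (A.5), $\mu_c\le(1+\eta)\mu_c^*$. The same variance calculation as before gives

$$g(\mathcal R^*)=\sum_c\mu_c^*+o_1(J),\qquad g(\mathcal R_a)=\sum_c\mu_c+o_1(J).$$

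Let $J_c$ be the number of change points inside $c$. Since $T(A_c(y))\le J_c$, (A.5) also gives $\mu_c\ge\mu_c^*-2\eta J_c$ when $g=T$. Thus

$$V(\mathcal R_a)\le(1+\eta)V(\mathcal R^*)+o_1(J),\qquad T(\mathcal R_a)\ge T(\mathcal R^*)-2\eta J-o_1(J).$$

Together with (A.6) and (A.8), these prove the bounds on $V(\mathcal R_a)$ and $T(\mathcal R_a)$.

Lastly, the conditional probability that $d_c\ne\emptyset$ is at most

$$M^m\int_{[-K,K)^m}|A_c(y)|\,dy\le C\int|A_c(y)|f_c(y)\,dy.$$

Hence $\mathrm E\sum_{d\ne\emptyset}n_d\le C\,\mathrm E|\mathcal R^*|=O(J)$. $\square$

**Lemma A.4.** *For the candidates of Lemma A.3, $\bar V_a=V(\mathcal R_a)+o_P(J)$.*

*Proof.* Fix $C_0$. It suffices to show that $\{\bar V_a-V(\mathcal R_a)\}/J\to0$ uniformly on $\Omega\cap\{\sum_{d\ne\emptyset}n_d\le C_0J\}$. On this event the difference is nonnegative, and the right side of (A.1) is $o(J)$.

Suppose the claim fails. Since $\mathcal D$ is finite, along a subsequence there are outcomes in this event, pairs $(\boldsymbol\theta',F_n')\in\mathcal C_a$, a fixed type $d\ne\emptyset$, and a constant $\alpha>0$ such that

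$$\sum_{c:\,d_c=d}\{v(d,\theta_c',F_n')-v(d,\theta_c,F)\}\ge\alpha J.$$

In particular, $\alpha J/m\le n_d\le C_0J$. Let $\nu_n$ and $\nu_n'$ be the empirical distributions of $\theta_c$ and $\theta_c'$ over the cells of type $d$. Then

$$\int v(d,x,F_n')\,\nu_n'(dx)-\int v(d,x,F)\,\nu_n(dx)\ge\alpha/C_0.\tag{A.9}$$

Moving a constant between $\boldsymbol\theta'$ and the noise changes neither membership in $\mathcal C_a$ nor (A.9). We may thus assume that $F_n'$ has median zero. We pass to further subsequences as needed.

*Compactness.* By (C1), $\nu_n$ converges weakly to some $\nu$. Both pairs satisfy (2.3), and $w\Lambda/n_d\to0$. Therefore the distribution functions of $\nu_n'*(F_n')^{\otimes m}$ converge at all rational points to that of $\nu*F^{\otimes m}$, which gives weak convergence.

If a sum of two independent variables lies in $[-b,b]$ with probability greater than $1-\epsilon>1/2$, then each summand lies in some interval of length $2b$ with probability greater than $1-\epsilon$. That interval contains every median of the summand. Hence $(F_n')$ is tight, and then so is $(\nu_n')$. Their limits satisfy

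$$\nu'*(F')^{\otimes m}=\nu*F^{\otimes m}.\tag{A.10}$$

*$F'$ is a convolution factor of $F$.* Fix an odd $s$, and let $\Gamma_s$ be the law of $\varepsilon_0-\operatorname{median}(\varepsilon_1,\ldots,\varepsilon_s)$ for i.i.d. $F$ variables. Since $J=o(n)$, the average over $i$ of the true laws of $e_{i,s}$ converges to $\Gamma_s$.

Under $(\boldsymbol\theta',F_n')$, the noise at position $i$ is independent of the rest of $e_{i,s}$. The corresponding average law therefore has the form $F_n'*G_{n,s}$. Both pairs satisfy (2.2), and $\Lambda=o(n)$, so $F_n'*G_{n,s}\to\Gamma_s$. The laws $G_{n,s}$ are then tight, and $\Gamma_s=F'*G_s$ for some $G_s$.

The median of $F$ is unique, so $\Gamma_s$ converges to a translate of $F$ as $s\to\infty$. Using tightness once more, $F=F'*G$ for some distribution $G$.

It follows from (C2) that the characteristic function of $F'$ is nonzero on a dense set. We may cancel it in (A.10) and extend by continuity, which gives

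$$\nu'=\nu*G^{\otimes m}.$$

*The factor $G$ creates no constant windows.* Let $X\sim\nu$, $\xi\sim G^{\otimes m}$, and $\varepsilon'\sim(F')^{\otimes m}$ be independent. Let $\Phi_j$ be the closed set of vectors that are constant on $W_j$. If $X+\xi\in\Phi_j$ but $X\notin\Phi_j$, then for some $i$,

$$X_{i+1}-X_i=-(\xi_{i+1}-\xi_i)\ne0.$$

This has probability zero if either of the two independent differences has no nonzero atom.

Suppose $F$ is normal. Every convolution factor of a normal law is normal or degenerate (Cramér (1936)), so $\xi_{i+1}-\xi_i$ has no nonzero atom. Otherwise, for $0<\epsilon<|x|$, the portmanteau theorem gives

$$\mathbf P(X_{i+1}-X_i=x)\le\liminf_n n_d^{-1}\#\{k:|\beta_k-x|<\epsilon\}.$$

The right side tends to zero as $\epsilon\downarrow0$, by (C3) and $n_d\ge\alpha J/m$. In both cases, $\mathbf P(X+\xi\in\Phi_j,\ X\notin\Phi_j)=0$.

*Conclusion.* The set $E_j=\{y:j\in d(y)\}$ is a finite union of cubes. Put $p_j(x)=\mathbf P(x+\varepsilon\in E_j)$, where $\varepsilon\sim F^{\otimes m}$. This function is continuous. Apply the portmanteau theorem to the closed sets $\Phi_j\times\overline{E_j}$, noting that $X+\xi+\varepsilon'$ has a density. We obtain

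$$\limsup_n\int v(d,x,F_n')\,\nu_n'(dx)\le\sum_j\mathbf P(X+\xi\in\Phi_j,\ X+\xi+\varepsilon'\in E_j)\le\sum_j\int_{\Phi_j}p_j\,d\nu.$$

Now let $\Phi_j^\epsilon$ be the open set on which all successive differences within $W_j$ have absolute value less than $\epsilon$. Then

$$\liminf_n\int_{\Phi_j^\epsilon}p_j\,d\nu_n\ge\int_{\Phi_j}p_j\,d\nu,\qquad\nu_n(\Phi_j^\epsilon\setminus\Phi_j)\le n_d^{-1}\#\{k:|\beta_k|<\epsilon\}.$$

Letting $\epsilon\downarrow0$ and using (C3) at zero gives

$$\liminf_n\int v(d,x,F)\,\nu_n(dx)\ge\sum_j\int_{\Phi_j}p_j\,d\nu.$$

The upper and lower limits together contradict (A.9). $\square$

**Proof of Theorem 2.** Fix $\eta\in(0,1)$ and take the candidates of Lemma A.3. Put $\gamma=q-(1-q)\kappa$, which lies in $(0,1)$ because $0\le q'<q$. By Lemmas A.3 and A.4,

$$q(1-1/n)|\mathcal R_a|-\bar V_a=qT(\mathcal R_a)-(1-q)V(\mathcal R_a)-o_P(J)\ge\gamma\bar T-4q\eta J-o_P(J).$$

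Thus, outside an event of vanishing probability, the candidate passes whenever $\bar T\ge4\eta J/\gamma$. When it passes and $\Omega$ occurs, the selected candidate $\hat a$ satisfies

$$T(\hat{\mathcal R})\ge|\mathcal R_{\hat a}|-\bar V_{\hat a}\ge|\mathcal R_a|-\bar V_a\ge\bar T-3\eta J-o_P(J).$$

When $\bar T<4\eta J/\gamma$, we use $T(\hat{\mathcal R})\ge0$. In either case,

$$T(\hat{\mathcal R})\ge\bar T-4\eta J/\gamma-o_P(J).$$

Both $T(\hat{\mathcal R})$ and $\bar T$ lie in $[0,J]$, so we may take expectations. Apply the bound on $\mathrm E\bar T$ from Lemma A.3 and let $\eta\downarrow0$. $\square$

**Proof of Corollary 1.** Run the algorithm with the single detector $A_n$ and the working density $f$. Validity follows from Theorem 1.

By Markov's inequality, there are $\epsilon_n\to0$ such that the sets

$$\Theta_n'=\{\boldsymbol\theta\in\Theta_n:\mathbf P_{\boldsymbol\theta}(\mathrm{FDP}(A_n(Y))>q')\le\epsilon_n\}$$

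have prior probability tending to one. Theorem 2 applies to every sequence drawn from these sets. Its conclusion, divided by $J$, therefore holds uniformly over them. Integrate with respect to $\pi_n$, using $0\le T/J\le1$. $\square$

**Proof of Corollary 2.** Conditions (C1)–(C4) hold. Take $H=\lfloor L/4\rfloor$ and a threshold within $1/n$ of $\delta\sigma/2$.

Since $H/\log n\to\infty$, with probability tending to one, $|D_H|$ exceeds the threshold at every change point, and at no position whose distance from all change points is at least $H$. On this event the detector reports exactly one point for each $\tau_i$, namely the maximizer of $|D_H|$ on $(\tau_i-H,\tau_i+H)$.

Suppose that $\beta_i>0$; the other case is symmetric. For $0<|t|<H$,

$$H\{D_H(\tau_i+t)-D_H(\tau_i)\}\sim\mathcal N(-|t|\beta_i,\ 6|t|\sigma^2).$$

Also, $D_H(\tau_i+t)+D_H(\tau_i)$ is normal with mean at least $\beta_i$ and variance at most $8\sigma^2/H$. Hence

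$$\mathbf P\{|D_H(\tau_i+t)|\ge|D_H(\tau_i)|\}\le e^{-|t|\delta^2/12}+e^{-H\delta^2/16}.$$

The maximizer is therefore at distance $h$ or more from $\tau_i$ with probability at most $\zeta+o(1)$. For different $i$, these events depend on disjoint observations. It follows that $\mathrm{FDP}\le\zeta+o_P(1)$ and $\mathrm E\,T/J\ge1-\zeta-o(1)$. Apply Theorem 2 with $q'\in(\zeta,q)$. $\square$

**Proof of Proposition 1.** Let $n=4r+4$, and place jumps $\beta_i=b3^i$ at $\tau_i=4i-2$, for $1\le i\le r+1$. The mean of $D_2$ is $\beta_i$ at $\tau_i$, is $\beta_i/2$ at $\tau_i\pm1$, and is zero at the $r$ positions $4,8,\ldots,4r$. These last positions are false positives if reported.

Every position other than $\tau_{r+1}$ is within distance three of a position whose mean is larger by at least $b$. Fix $b$ so large that $\tau_{r+1}$ is the only local maximizer with probability at least $1/2$.

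Let $p_0>0$ be the probability that a position is a local maximizer in pure noise. Then $F_0(x)\le x/p_0$. For $j\in\{4,\ldots,4r\}$, let $E_j=\{p(j)\le p_0q/4\}$. Let $G_j$ be the event that no position at distance seven or more from $j$, other than $\tau_{r+1}$, is a local maximizer. These two events depend on disjoint observations, and $\mathbf P(G_j)\ge1/2$.

The correlations of $D_2(j)$ with its neighbors are less than one in absolute value. Thus, given $E_j$, position $j$ is a local maximizer with probability tending to one as $q\downarrow0$.

Local maximizers are almost surely at least four apart. If $j$ is one of them and $G_j$ occurs, there are at most four in all. If $E_j$ also occurs, then $F_0(p(j))\le q/4$, so $j$ is reported and contributes at least $1/4$ to the FDP. Summing over $j$ gives

$$\liminf_{q\downarrow0}\mathrm{FDR}/q\ge rp_0/32.$$

Since $r$ is arbitrary, the result follows. $\square$

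**Proof of Proposition 2.** Suppose that $\mathrm E\,T/J\to1$.

(i) Move the change point $2h$ positions to the right. This changes $2h$ normal means by one, so the two sequences of laws are contiguous. Under the new signal, the procedure therefore still reports a point at distance less than $h$ from the old location, with probability tending to one. That point is now false, and at most one reported point is true. The FDR is at least $1/2-o(1)$, a contradiction.

(ii) Write $\varepsilon_i=\xi_i+\varepsilon_i'$, where $\xi_i$ is a fair Bernoulli variable and $\varepsilon_i'$ is an independent standard normal variable. Given $\boldsymbol\xi$, the same data follow (1.1) with signal $\boldsymbol\theta+\boldsymbol\xi$ and normal noise. Let $\mathrm{FDP}'$ be the false discovery proportion for this signal. Validity implies $\mathrm E(\mathrm{FDP}')\le q$.

Adding $\boldsymbol\xi$ cancels each jump of $\boldsymbol\theta$ independently with probability $1/4$. The procedure reports all but $o_P(J)$ of the original change points, so it reports $J/4+o_P(J)$ cancelled ones. Since $T/|\mathcal R|=1-\mathrm{FDP}$ for a nonempty report,

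$$\mathrm{FDP}'\ge(1-\mathrm{FDP})/4-o_P(1).$$

Taking expectations gives $q\ge(1-q)/4$, which contradicts $q<1/5$. $\square$
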